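# A branch-and-bound algorithm for non-convex Nash equilibrium problems with sharp complexity bounds for typical ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents a spatial branch-and-bound method which encloses the set of all ε-Nash equilibria of a continuous box-constrained game between inner and outer approximations at Hausdorff distance at most τ. With convergent bounds, and without any constraint qualification, it terminates for all but $O(\tau^{-n})$ values of ε, where $n$ is the total number of variables. For objective functions of Hölder smoothness $s\le 2$, and for all ε outside a set of prescribed small measure, it needs $O(\tau^{-(n^2/s-n+m)})$ function evaluations, where $m$ is the largest number of variables of one player. We prove that no deterministic or randomized black-box method achieves a smaller order in the worst case. For sufficiently high smoothness the optimal order is $\tau^{-n/s}$. An intermediate range of $s>2$ remains open.

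## 1 Introduction

In a Nash equilibrium problem (NEP), finitely many players minimize objective functions which also depend on the decisions of the others [10]. We consider $N\ge2$ players. Player ν has the strategy set $\Omega_\nu=[0,1]^{n_\nu}$ and, given the other players' decisions $x^{-\nu}$, faces the problem

$$P_\nu(x^{-\nu}):\qquad \min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in\Omega_\nu .$$

The functions $\theta_\nu$ are continuous on $\Omega=\Omega_1\times\dots\times\Omega_N$ and need not be convex. Other boxes can be rescaled, which only affects constants. We put

$$n=\sum_\nu n_\nu,\qquad m=\max_\nu n_\nu,\qquad d=n-m .$$

Let $E_\varepsilon$ be the set of points at which no player can gain more than ε by a unilateral deviation, and let $E_\varepsilon^<$ be the set of points at which all such gains are less than ε. We call $\varepsilon>0$ the *level*.

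The closest earlier work is the branch-and-bound method of Kirst, Schwarze and Stein [8]. It aims at an inner approximation of $E_\varepsilon^<$ and an outer approximation of $E_\varepsilon$ whose Hausdorff distance δ is at most τ. Their main result [8, Theorem 5.5, Corollaries 5.6 and 5.7] is that the method terminates if $E_\varepsilon=\emptyset$ or $\delta(E_\varepsilon,E_\varepsilon^<)=0$. It gives no bound on the effort, and constraints other than boxes are left for future research.

Schwarze and Stein [14, 15] have since treated non-convex constraints by improvement functions. Methods for computing single equilibria of non-convex or mixed-integer games are given in [6, 7]. We are not aware of complexity bounds for the enclosure problem of [8].

Sharp bounds are known for related problems with a single function, such as certified Lipschitz optimization [2, 20]. Bachoc, Cesari and Gerchinovitz [1] show that approximating a level set of a function of smoothness $s\le2$, up to an error η in the *function values*, takes of the order of $\eta^{-n/s}$ evaluations. Such an approximation does not control the Hausdorff distance. For the latter one usually imposes a growth condition at the given level, see, e.g., [16].

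For a modified branch-and-bound method we strengthen the main result of [8] as follows. Put

$$\kappa=\frac{n^2}{s}-d,\qquad D=2n+(n+1)m .$$

1. With convergent bounds the method terminates whenever $\delta(E_\varepsilon,E_\varepsilon^<)<\tau$, whereas for $\delta(E_\varepsilon,E_\varepsilon^<)>\tau$ no valid output exists. For every continuous game it terminates at all but at most $(8\sqrt n/\tau)^n$ levels (Theorem 3.3).
2. For games of Hölder smoothness $s\le2$, and all levels outside a set of prescribed small measure, it needs $O(\tau^{-\kappa})$ evaluations. This is the optimal worst-case order among all black-box methods, including randomized ones. The same holds for every $s$ with $s(s+d)\le n^2$. For $s>D$ the method attains the optimal order $\tau^{-n/s}$ (Theorem 5.2).
3. The termination result, and the sharp bound for $s(s+d)\le n^2$, extend to generalized NEPs with non-convex coupling constraints, if ε also serves as a feasibility tolerance (Corollary 6.1).

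For Lipschitz games the optimal exponent is thus $n^2-n+m$, rather than the exponent $n$ of a grid of mesh τ.

The article is organized as follows. Section 2 introduces bounding procedures and enclosures. Section 3 states the algorithm and its termination property. Sections 4 and 5 contain the upper and lower complexity bounds. Section 6 treats generalized NEPs, Section 7 gives examples, and Section 8 collects open questions.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{mid}(X)$ for the midpoint of a box, and $B(x,\rho)=\{x'\in\Omega:\|x'-x\|\le\rho\}$. We put $\delta(\emptyset,\emptyset)=0$ and $\delta(A,\emptyset)=\infty$ for $A\neq\emptyset$. Measure means Lebesgue measure, and always $0<\tau\le1$. The positive constants $c,C$ depend only on the dimensions, the smoothness parameters and the constant $L$ below. Constants $C_p$ may also depend on $p$.

## 2 Preliminaries

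Section 2.1 specifies the information which the algorithm uses, and Section 2.2 the output which it must produce.

### 2.1 Bounding procedures and their order

Let $\mathcal D_k$ be the regular partition of Ω into closed cubes of side $h_k=2^{-k}$. These cubes are called dyadic.

**Definition 2.1.** A *bounding procedure* assigns to each dyadic cube $Y$ polynomials $\widehat\theta_{1,Y},\dots,\widehat\theta_{N,Y}$, called models, and a number $e(Y)$ with $|\theta_\nu-\widehat\theta_{\nu,Y}|\le e(Y)$ on $Y$ for all ν. One call is a *bounding operation*. With $\omega_k=\max_{Y\in\mathcal D_k}e(Y)$, the procedure is *convergent* if $\omega_k\to0$. It has *order* $s>0$ if $\omega_k\le Lh_k^s$ for some $L>0$ and all $k$.

This covers the convergent lower and upper bounds of [8]. Indeed, replace each bound on $Y$ by the best bound over all dyadic cubes containing $Y$, and take the mean of the two bounds as a constant model. Then $e$ does not increase under subdivision. If $\omega_k$ did not tend to zero, König's lemma would yield a nested sequence of cubes shrinking to a point along which the bounds do not converge.

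For $s>0$ write $s=q+\alpha$ with an integer $q\ge0$ and $0<\alpha\le1$. Let $\|f\|_s$ be the maximum of the supremum norms of the partial derivatives of $f$ of order at most $q$ and of the α-Hölder constants of those of order $q$. We denote by $\mathcal G_s$ the class of games θ with $\|\theta_\nu\|_s\le1$ for all ν. Thus $s=1$ means Lipschitz functions, and $s=2$ means Lipschitz gradients.

On $\mathcal G_s$, the Taylor polynomials of degree $q$ at $\operatorname{mid}(Y)$ form a bounding procedure of order $s$ with $L=L(n,s)$. So does tensor product interpolation at $(q+1)^n$ equally spaced points, since it reproduces the Taylor polynomial and has a bounded Lebesgue constant. Hence one bounding operation costs $O(1)$ function evaluations.

### 2.2 The notion of a τ-enclosure

As in the approach of Nikaido and Isoda [11], we describe equilibria by a regret function. Put

$$F_\nu(x,y^\nu)=\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu}),\qquad V(x)=\max_\nu\max_{y^\nu\in\Omega_\nu}F_\nu(x,y^\nu).$$

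Then $V$ is continuous, $E_\varepsilon=\{V\le\varepsilon\}$ and $E_\varepsilon^<=\{V<\varepsilon\}$. The output required in [8] is the following.

**Definition 2.2.** A *τ-enclosure* is a pair $(I,O)$ of compact sets with

$$I\subseteq E_\varepsilon^<\subseteq E_\varepsilon\subseteq O\qquad\text{and}\qquad\delta(I,O)\le\tau .$$

For $E_\varepsilon=\emptyset$ the only τ-enclosure is $(\emptyset,\emptyset)$, which certifies that there are no ε-Nash equilibria.

## 3 The branch-and-bound algorithm

Like the method of [8], the algorithm keeps a list of candidate boxes and a list of boxes for the players' deviations. As in [1], it refines local models one mesh size at a time. We derive its tests in Section 3.1, state it in Section 3.2 and study termination in Section 3.3.

### 3.1 Bounds for the regret function

Let $X$ be a dyadic cube of side at most $h_k$, and let $X^{(k)}\in\mathcal D_k$ be the cube containing it. The deviations of player ν from points of $X$ lie in the *column*

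$$\mathcal L_{k,\nu}(X)=\{Y\in\mathcal D_k:\ \operatorname{pr}_{x^{-\nu}}Y=\operatorname{pr}_{x^{-\nu}}X^{(k)}\},$$

where pr denotes the projection. For $x\in X$, and writing $Y=Y_1\times\dots\times Y_N$, put

$$V_{k,X}(x)=\max_\nu\ \max_{Y\in\mathcal L_{k,\nu}(X)}\ \max_{y^\nu\in Y_\nu}\Big(\widehat\theta_{\nu,X^{(k)}}(x)-\widehat\theta_{\nu,Y}(y^\nu,x^{-\nu})\Big).$$

**Lemma 3.1.** *If $e(Y)\le e$ for all cubes $Y$ in these columns, then $|V_{k,X}-V|\le2e$ on $X$.*

*Proof.* The sets $Y_\nu$ with $Y\in\mathcal L_{k,\nu}(X)$ cover $\Omega_\nu$, and each bracket differs from $F_\nu(x,y^\nu)$ by at most $2e$. □

Let $v_k(X)=\min_XV_{k,X}$. Computing this number takes finitely many comparisons for constant models, a linear program for affine models, and a semialgebraic computation in general. It needs no further information about the game.

### 3.2 Formal description of the algorithm

Let $r$ be the largest power of $1/2$ with $4\sqrt n\,r\le\tau$, so that $r>\tau/(8\sqrt n)$. The dyadic cubes of side $r$ are called *cells*. Put $r_k=\min\{h_k,r\}$.

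> **Algorithm 1: Enclosure of all ε-Nash equilibria**
>
> **Input:** NEP, bounding procedure, level ε, tolerance τ.
>
> **Initialization:** Let $\mathcal N_0$ be the list of all cells. Put $I=O=\emptyset$ and $k=0$.
>
> **While** $\mathcal N_k\neq\emptyset$:
>
> *Step 1.* Let $\mathcal M_k$ be the list of dyadic cubes of side $r_k$ which contain a point within distance τ of some cube of $\mathcal N_k$.
>
> *Step 2.* Let $\mathcal L_k$ be the union of the columns $\mathcal L_{k,\nu}(X)$ over all $X\in\mathcal M_k$ and all ν. Perform a bounding operation on each $Y\in\mathcal L_k$, and put $e_k=\max_{Y\in\mathcal L_k}e(Y)$.
>
> *Step 3.* For each $X\in\mathcal M_k$ with $v_k(X)<\varepsilon-2e_k$, add a minimal point of $V_{k,X}$ to $I$.
>
> *Step 4.* Put $\mathcal N_{k+1}=\emptyset$. For each $X\in\mathcal N_k$:
> - if $v_k(X)>\varepsilon+2e_k$, discard $X$;
> - otherwise, if $X\subseteq B(\widetilde x,\tau)$ for some $\widetilde x\in I$, replace $O$ by $O\cup X$;
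> - otherwise $X$ *survives*, and its dyadic subcubes of side $r_{k+1}$ are added to $\mathcal N_{k+1}$.
>
> *Step 5.* Increase $k$ by one.
>
> **Output:** $(I,O)$.

Step 1 extends the search for strict ε-Nash equilibria to a neighborhood of the undecided boxes. This is needed because the only such points near an undecided box may lie in boxes which have already been added to $O$.

### 3.3 A termination property

**Lemma 3.2.** *If $X$ survives iteration $k$, then there is some $x\in X$ with*

$$V(x)\le\varepsilon+4\omega_k\qquad\text{and}\qquad V\ge\varepsilon-4\omega_k\ \text{ on }B(x,\tau-2\sqrt n\,r_k).$$

*The radius of this ball is at least $\tau/2$.*

*Proof.* Let $x$ minimize $V_{k,X}$. Since $X$ is not discarded, Lemma 3.1 gives $V(x)\le\varepsilon+4e_k\le\varepsilon+4\omega_k$.

Assume that a point $x'$ of the ball satisfies $V(x')<\varepsilon-4\omega_k$. A dyadic cube $X'$ of side $r_k$ containing $x'$ belongs to $\mathcal M_k$, and $v_k(X')\le V(x')+2e_k<\varepsilon-2e_k$. Thus Step 3 adds some $\widetilde x\in X'$ to $I$. Every point of $X$ has distance at most $2\sqrt n\,r_k+\|x-x'\|\le\tau$ from $\widetilde x$. Hence $X$ does not survive, a contradiction. The last assertion follows from the choice of $r$. □

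**Theorem 3.3.** *Consider a continuous NEP and a convergent bounding procedure.*

*(a) If Algorithm 1 terminates, it returns a τ-enclosure.*

*(b) It terminates if $\delta(E_\varepsilon,E_\varepsilon^<)<\tau$. If $\delta(E_\varepsilon,E_\varepsilon^<)>\tau$, no τ-enclosure exists.*

*(c) For each τ it terminates for all but at most $(8\sqrt n/\tau)^n$ levels ε.*

*Proof.* By Lemma 3.1, all points of $I$ satisfy $V<\varepsilon$, and $V>\varepsilon$ holds on every discarded cube. Upon termination the discarded cubes and $O$ cover Ω, so $E_\varepsilon\subseteq O$. Each point of $O$ is within distance τ of $I$. This proves (a).

Suppose that the algorithm does not terminate. Then Lemma 3.2 provides a point in every iteration. Let $\bar x$ be a cluster point of these points. From $\omega_k\to0$ and $r_k\to0$ we obtain $V(\bar x)\le\varepsilon$, as well as $V(x')\ge\varepsilon$ whenever $\|x'-\bar x\|<\tau$. Therefore $\delta(E_\varepsilon,E_\varepsilon^<)\ge\tau$. Moreover, $\varepsilon=\min_QV$ for a cell $Q$ containing $\bar x$. There are $r^{-n}$ cells, so (c) and the first part of (b) follow.

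Finally, any τ-enclosure satisfies $\delta(E_\varepsilon,E_\varepsilon^<)\le\delta(O,I)\le\tau$. □

Taking $\tau=1,1/2,1/3,\dots$ shows in particular that the assumption of [8] fails for at most countably many levels.

## 4 Upper complexity bounds

In this section the bounding procedure has order $s$. We estimate the total number of bounding operations,

$$K(\varepsilon,\tau)=\sum_k|\mathcal L_k| .$$

Section 4.1 relates it to approximate local minima of $V$. Section 4.2 gives the general bound, and Section 4.3 improves it for smooth games.

### 4.1 Critical pairs

We call a pair $(x,\varepsilon)$ *$(\eta,\tau)$-critical* if $V(x)\le\varepsilon+\eta$ and $V\ge\varepsilon-\eta$ on $B(x,\tau/2)$. This is a derivative-free relative of Yomdin's near-critical points [19]. For fixed η and τ these pairs form a closed set. If $Q$ is a cell containing such a point $x$, then $Q\subseteq B(x,\tau/2)$, and so

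$$|\varepsilon-\min\nolimits_QV|\le\eta. \tag{1}$$

Put $\eta_k=4Lh_k^s$. By Lemma 3.2, every cube which survives iteration $k$ contains a point $x$ for which $(x,\varepsilon)$ is $(\eta_k,\tau)$-critical.

For $k\ge1$ put $\rho_k=\max\{h_k,r\}$. Let $c_k(\varepsilon)$ be the number of dyadic cubes of side $\rho_k$ which contain a point $x$ with $(x,\varepsilon)$ being $(\eta_{k-1},\tau)$-critical, and put

$$b_k(\varepsilon)=\rho_k^d\,h_k^{-n}\,c_k(\varepsilon).$$

**Lemma 4.1.** *We always have $|\mathcal L_k|\le h_k^{-n}$. For $k\ge1$ we also have*

$$|\mathcal L_k|\le Cb_k(\varepsilon)\qquad\text{and}\qquad\int_0^\infty b_k(\varepsilon)\,d\varepsilon\le C\tau^{-n}\rho_k^d\,h_k^{s-n}. \tag{2}$$

*Proof.* The first bound follows from $\mathcal L_k\subseteq\mathcal D_k$.

Each cube of $\mathcal N_k$ lies in a survivor of iteration $k-1$, whose side is at most $r\le\rho_k$. Hence it lies in one of the cubes counted by $c_k(\varepsilon)$. Since $\tau\le C\rho_k$, the cubes $X^{(k)}$ with $X\in\mathcal M_k$ lie in $c_k(\varepsilon)$ cubes of side $C\rho_k$. Each of the latter gives rise to at most $C(\rho_k/h_k)^{n-n_\nu}$ columns of player ν, with $h_k^{-n_\nu}$ members each. As $\rho_k^{n-n_\nu}\le\rho_k^d$, we obtain $|\mathcal L_k|\le Cb_k(\varepsilon)$.

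Every cube counted by $c_k(\varepsilon)$ contains a cell which satisfies (1) with $\eta=\eta_{k-1}$, and different cubes contain different cells. Thus $\int c_k\le2\eta_{k-1}r^{-n}\le C\tau^{-n}h_k^s$. □

For differentiable games, critical pairs satisfy a global inequality.

**Lemma 4.2.** *Let $\theta\in\mathcal G_\sigma$ with $\sigma>1$, and put $\bar\sigma=\min\{\sigma,2\}$. There is a constant $C_0=C_0(n)$ such that every $(\eta,\tau)$-critical pair $(x,\varepsilon)$ satisfies*

$$V(x')\ge\varepsilon-2\eta-\frac{4\eta}{\tau}\|x'-x\|-C_0\|x'-x\|^{\bar\sigma}\qquad\text{for all }x'\in\Omega. \tag{3}$$

*Proof.* The case $x'=x$ is clear. Otherwise put $x_t=x+t(x'-x)$ and $u(t)=F_\nu(x_t,y^\nu)$ for $t\in[0,1]$. By the mean value theorem,

$$u(t)-(1-t)u(0)-tu(1)=t(1-t)\big(u'(\xi)-u'(\xi')\big)$$

for some $\xi,\xi'\in[0,1]$. The Hölder bound on the gradients shows that this is at most $C_0t\|x'-x\|^{\bar\sigma}$. Maximizing over ν and $y^\nu$ gives

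$$V(x_t)\le(1-t)V(x)+tV(x')+C_0t\|x'-x\|^{\bar\sigma}.$$

Choose $t=\min\{1,\tau/(2\|x'-x\|)\}$. Then $V(x_t)\ge\varepsilon-\eta$ and $V(x)\le\varepsilon+\eta$, so that $V(x')\ge\varepsilon-2\eta/t-C_0\|x'-x\|^{\bar\sigma}$. Now use $1/t\le1+2\|x'-x\|/\tau$. □

### 4.2 The general bound

**Theorem 4.3.** *Let the bounding procedure have order $s$, and let $p,\tau\in(0,1]$. Then the following bounds hold for all levels outside a set of measure at most $p$.*

*(a) If $s(s+d)\le n^2$, then $K(\varepsilon,\tau)\le Cp^{-n/s}\tau^{-\kappa}$.*

*(b) The same bound holds if $n=2$, $1<s<2$ and $\theta\in\mathcal G_s$.*

*(c) If $s(s+d)>n^2$, then $K(\varepsilon,\tau)\le C_p\tau^{-n^2/(s+d)}$.*

*Proof.* Put $\gamma=\kappa$ in (a) and (b), and $\gamma=n^2/(s+d)$ in (c). In (a) and (b) we have $s<n$. The identity

$$\kappa(s+d)-n^2=\frac ds\big(n^2-s(s+d)\big)$$

shows that $\gamma=\max\{\kappa,n^2/(s+d)\}$ in (a) and (c).

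Let $k^*$ be the least $k\ge0$ with $2\eta_kr^{-n}\le p/2$. Then $h_{k^*}^s\ge cp\tau^n$. By (1), for all levels outside a set of measure at most $p/2$, no cube survives iteration $k^*$. It therefore suffices to consider $k\le k^*$. With $h_*=\tau^{\gamma/n}$ we distinguish three groups of iterations.

*Iterations with $h_k\ge h_*$.* These include $k=0$. Their total cost is at most $\sum h_k^{-n}\le C\tau^{-\gamma}$.

*Iterations with $r<h_k<h_*$.* Consider (a) and (c) first. If $s\le m$, then $\gamma\ge n^2/(s+d)\ge n$, and the total cost is at most $Cr^{-n}\le C\tau^{-\gamma}$. If $s>m$, then (2) and $\gamma(s+d)\ge n^2$ yield

$$\sum\int b_k\le C\tau^{-n}\sum h_k^{s-m}\le C\tau^{-n+\gamma(s-m)/n}\le C\tau^{-\gamma}.$$

In (b) we have $m=d=1$. By (3), two $(\eta,\tau)$-critical pairs satisfy

$$|\varepsilon-\varepsilon'|\le3\eta+\frac{4\eta}{\tau}\|x-x'\|+C_0\|x-x'\|^s .$$

Since $h_k>r\ge c\tau$, the levels at which a given square is counted by $c_k$ lie in an interval of length $Ch_k^{s+1}/\tau$. There are $h_k^{-2}$ squares, and $b_k=c_k/h_k$. Therefore

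$$\sum\int b_k\le C\tau^{-1}\sum h_k^{s-2}\le C\tau^{s-3}\le C\tau^{-\kappa},$$

where we used $\kappa=4/s-1\ge3-s$.

*Iterations with $h_k\le r$.* Here (2) gives $\int b_k\le C\tau^{-m}h_k^{s-n}$. For $s<n$ we obtain

$$\sum\int b_k\le C\tau^{-m}(p\tau^n)^{1-n/s}=Cp^{1-n/s}\tau^{-\kappa}.$$

The case $s\ge n$ occurs only in (c). There $h_{k^*}\ge cp^{1/s}\tau$, so the group has at most $C_p$ members. Each of them satisfies $\int b_k\le C\tau^{s-m-n}\le C\tau^{-\gamma}$, because $(n+m-s)(s+d)=n^2-(s-m)^2\le n^2$.

Altogether, the iterations $k\le k^*$ cost at most $C\tau^{-\gamma}+Cb(\varepsilon)$, where $b$ is a sum of functions $b_k$. We have $\int b\le Cp^{1-n/s}\tau^{-\kappa}$ in (a) and (b), and $\int b\le C_p\tau^{-\gamma}$ in (c). By Markov's inequality, $b(\varepsilon)\le(2/p)\int b$ outside a further set of measure at most $p/2$. □

### 4.3 Smooth games

Let $S$ be the compact set of points $\bar x\in\Omega$ with

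$$V(x)\ge V(\bar x)-C_0\|x-\bar x\|^2\qquad\text{for all }x\in\Omega .$$

The next lemma is a statement of Sard type. Closely related results are known in the plane [4, 13] and for extrema of smooth families [3], and the proof uses ideas from this literature.

**Lemma 4.4.** *Let $\theta\in\mathcal G_\sigma$, where $\sigma=n=2$ or $\sigma>D$. Then $V(S)$ has measure zero.*

*Proof.* First let $\sigma=n=2$. For $x,x'\in S$ we have $|V(x)-V(x')|\le C_0\|x-x'\|^2$. Fix integers $u\ge2$ and $H\ge1$. Let $a_j$ be the total area of the closed grid squares of side $u^{-j}$ which meet $S$. The sequence $(a_j)$ is nonincreasing in $[0,1]$, so $a_j-a_{j+1}\le1/H$ for some $j$.

Call a square of side $u^{-j}$ full if all its $u^2$ subsquares meet $S$. At most $u^{2j+2}/H$ squares meet $S$ without being full. On each of them, the values of $V|_S$ lie in an interval of length $2C_0u^{-2j}$.

In a full square, any two points of $S$ are joined by a chain in $S$ with at most $2u$ steps of length at most $3u^{-j-1}$. There the values of $V|_S$ lie in an interval of length $18C_0u^{-2j-1}$. Thus $V(S)$ has measure at most $2C_0u^2/H+18C_0/u$. Let first $H$ and then $u$ tend to infinity.

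Now let $\sigma>D$ and $\bar x\in S$. Let Φ be the relatively open face of Ω containing $\bar x$. The point $\bar x$ minimizes $V+C_0\|\cdot-\bar x\|^2$ on Φ. At an interior minimal point of the maximum of a compact family of $C^1$-functions, zero lies in the convex hull of the active gradients [5]. By Carathéodory's theorem there are hence at most $n+1$ pairs $(\nu_i,\bar y_i)$ with $F_{\nu_i}(\bar x,\bar y_i)=V(\bar x)$, and positive weights $\bar\mu_i$ with sum one, such that $\sum_i\bar\mu_i\nabla_xF_{\nu_i}(\bar x,\bar y_i)$ is orthogonal to Φ.

Let $\Psi_i$ be the relatively open face of $\Omega_{\nu_i}$ containing $\bar y_i$. Consider

$$\Lambda(x,y,\mu)=\sum_i\mu_iF_{\nu_i}(x,y_i)$$

on the product of Φ, the faces $\Psi_i$ and the relatively open simplex of weights. At $(\bar x,\bar y,\bar\mu)$ its derivative in $x$ vanishes by the choice of the weights. Its derivative in $y_i$ vanishes since $\bar y_i$ maximizes $F_{\nu_i}(\bar x,\cdot)$, and its derivative in μ vanishes since all active values agree. So $V(\bar x)$ is a critical value of Λ.

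The function Λ is of class $C^D$ on a domain of dimension at most $n+(n+1)m+n=D$. By the Morse–Sard theorem [9], the critical values of such a function form a null set. There are only finitely many choices of players and faces, which completes the proof. □

**Theorem 4.5.** *Let $\theta\in\mathcal G_\sigma$, where $\sigma=n=2$ or $\sigma>D$, and let the bounding procedure have order $s$. For each $p\in(0,1]$ there is a set of levels of measure at most $p$ outside of which*

$$K(\varepsilon,\tau)\le C_p\tau^{-n/s}\qquad\text{for all }\tau\in(0,1].$$

*The constant $C_p$ does not depend on θ.*

*Proof.* Let $\Gamma_\lambda(\theta)$ be the set of levels which belong to a $(\lambda\tau,\tau)$-critical pair for some $\tau\in(0,1]$. We claim that, for some $\lambda\in(0,1]$, this set has outer measure at most $p$ for all $\theta\in\mathcal G_\sigma$.

Otherwise there are $\lambda_l\to0$ and games $\theta^l\in\mathcal G_\sigma$ for which the outer measure exceeds $p$. By the Arzelà–Ascoli theorem we may assume that $\theta^l$ converges uniformly to a game in $\mathcal G_\sigma$. The regret functions $V^l$ then converge uniformly to its regret function $V$. By Lemma 4.4 there is an open set $U\supseteq V(S)$ of measure at most $p$.

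For each $l$ we can thus choose a $(\lambda_l\tau_l,\tau_l)$-critical pair $(x_l,\varepsilon_l)$ of $\theta^l$ with $\varepsilon_l\notin U$. Along a subsequence, $x_l\to\bar x$. Since $|V^l(x_l)-\varepsilon_l|\le\lambda_l$, we have $\varepsilon_l\to V(\bar x)$, so that $V(\bar x)\notin U$. On the other hand, passing to the limit in (3) gives $\bar x\in S$. This contradiction proves the claim.

For $\varepsilon\notin\Gamma_\lambda(\theta)$, no cube survives the first iteration with $\eta_k\le\lambda\tau$. Summing $h_k^{-n}$ up to this iteration gives $K(\varepsilon,\tau)\le C(\lambda\tau)^{-n/s}$. □

## 5 Lower complexity bounds

We now show that these bounds are optimal in the ranges announced in Section 1, even for a task which is easier than computing an enclosure. Section 5.1 fixes the model, Section 5.2 constructs hard games, and Section 5.3 contains the main result.

### 5.1 Black-box methods

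A *query* at $x\in\Omega$ returns the values and all existing derivatives of $\theta_1,\dots,\theta_N$ at $x$. A *method* receives ε and τ and makes adaptive, possibly randomized queries. It may run forever. If it stops, it returns a set $A\subseteq\Omega$. It is *admissible* for $\mathcal G_s$ if, for every game in $\mathcal G_s$ and every level, the probability of stopping with $\delta(A,E_\varepsilon)>\tau$ is at most $1/4$.

Let $\operatorname{comp}_s(\tau,p)$ be the infimum of all $T$ for which some admissible method has the following property: for every game in $\mathcal G_s$, its expected number of queries is at most $T$ for all levels outside a set of measure at most $p$.

Algorithm 1 with Taylor models and $A=O$ is admissible, and it makes one query per bounding operation. Hence the results of Section 4 bound $\operatorname{comp}_s$ from above.

### 5.2 Games with hidden best responses

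We use the classical devices of hidden bump functions [12] and random inputs [18]. What is specific to games is that a method must find a deviation in each of many columns before it can exclude a region.

Let $n_1=m$, and write $x=(y,z)$ with $y=x^1\in[0,1]^m$ and $z\in[0,1]^d$. Put $\Omega^+=\{x\in\Omega:y_1\ge1/2\}$. Fix $C^\infty$-functions $\chi,\psi:\mathbb R\to[0,1]$ such that $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1/2,\infty)$, $\psi(0)=1$, and ψ has compact support in $(-1/2,1/2)$. For a cube $Y$ of side $h$, in any dimension, put

$$\psi_Y(\xi)=\prod_i\psi\big((\xi_i-\operatorname{mid}(Y)_i)/h\big).$$

Any sum of these functions over distinct dyadic cubes of side $h$ has derivatives of order $j\le q+1$ bounded by $Ch^{-j}$. Its norm $\|\cdot\|_s$ is therefore at most $Ch^{-s}$.

Let $h\le1/4$ be a power of $1/2$, and let $Z$ range over the dyadic cubes of side $h$ in $[0,1]^d$. We identify $Z$ with the corresponding column of player 1. A *placement* π assigns to each $Z$ one of the $M=h^{-m}/4$ dyadic cubes of side $h$ in $\{y\in[0,1]^m:y_1\le1/4\}$.

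Let $w:\Omega\to[0,1]$ be a $C^\infty$-function with $\|w\|_s\le C_1$, where $C_1$ depends only on $n$ and $s$. Define

$$f^\pi(y,z)=a\chi(y_1)\Big(3+w(y,z)-h^s\sum_Z\psi_Z(z)\Big)-ah^s\sum_Z\psi_{\pi(Z)}(y)\psi_Z(z).$$

Let $f^{\pi,Z}$ arise by omitting the term of $Z$ from the last sum. We fix $a\in(0,1/4)$, independent of $h$, π and $w$, so small that all these functions have norm at most one.

The game $\theta^\pi$ has $\theta_1=f^\pi$ and $\theta_\nu=t_\nu f^\pi$ for $\nu\ge2$, with arbitrary fixed $t_\nu\in[-1,1]$. The game $\theta^{\pi,Z}$ is defined in the same way from $f^{\pi,Z}$. In particular, these games may be chosen as games with a common objective function or, for $N=2$, as zero-sum games.

The first term of $f^\pi$ is nonnegative and vanishes for $y_1\le1/4$. Hence

$$\min_yf^\pi(y,z)=-ah^s\sum_Z\psi_Z(z),\qquad\min_yf^{\pi,Z}(y,\operatorname{mid}(Z))=0 .$$

On $\Omega^+$ both functions take values in $[2a,4a]$. The players $\nu\ge2$ cannot leave $\Omega^+$, so there they gain at most $2a$ by deviating. On $\Omega^+$ the regret functions therefore satisfy

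$$V^\pi=a(3+w),\qquad V^{\pi,Z}=a(3+w)-ah^s\ \text{ at points with }z=\operatorname{mid}(Z). \tag{4}$$

We call $Z$ *decisive* for ε if there is a point $x=(y,\operatorname{mid}(Z))$ with

$$B(x,2\tau)\subseteq\Omega^+,\qquad a(3+w)>\varepsilon\ \text{ on }B(x,2\tau),\qquad a(3+w(x))\le\varepsilon+ah^s .$$

By (4), this point is an ε-Nash equilibrium of $\theta^{\pi,Z}$, while its distance from the set of ε-Nash equilibria of $\theta^\pi$ exceeds $2\tau$. Consequently no output $A$ is correct for both games.

**Lemma 5.1.** *Suppose that every level in a set Γ of measure greater than $8p$ has at least $R>0$ decisive columns. Then $\operatorname{comp}_s(\tau,p)\ge Rh^{-m}/512$.*

*Proof.* Run an admissible method on $\theta^\pi$ with a uniformly random placement, and consider its first $\lfloor T\rfloor$ queries, where $T=MR/16$. A query belongs to $Z$ if its $z$-part is interior to $Z$. It *hits* $Z$ if it is interior to $\pi(Z)\times Z$. The answer to a query is determined by the query point and by whether it is a hit.

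If a column has not yet been hit and has received fewer than $M/2$ queries, the next query in it is a hit with conditional probability at most $2/M$. The expected number of such hits is at most $2T/M$. Every other first hit occurs in a column with more than $M/2$ queries, and there are at most $2T/M$ such columns. So the expected number of columns which are hit is at most $4T/M=R/4$.

Let $\varepsilon\in\Gamma$. By this estimate, some decisive column $Z$ is hit with probability at most $1/4$. If the method stops within $T$ queries, then one of three events occurs:

- it hits $Z$;
- its output is wrong for $\theta^\pi$;
- it does not hit $Z$, and its output is correct for $\theta^\pi$.

In the third event, the run on $\theta^{\pi,Z}$ with the same random choices is identical, and its output is wrong. By admissibility, each of the last two events has probability at most $1/4$. Thus the method makes more than $T$ queries with probability at least $1/4$.

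It follows that, for at least one eighth of the placements, the conditional probability of more than $T$ queries is at least $1/8$. For these placements the expected number of queries is at least $T/8$.

Now assume $\operatorname{comp}_s(\tau,p)<T/8$, and consider a method which witnesses this. Then each $\varepsilon\in\Gamma$ is an exceptional level for at least one eighth of the games $\theta^\pi$. Averaging over π shows that Γ has measure at most $8p$, a contradiction. Finally, $T/8=Rh^{-m}/512$. □

### 5.3 Optimality of the branch-and-bound algorithm

**Theorem 5.2.** *For each $s>0$ there are $p_0,\tau_0>0$ such that the following holds for $0<p\le p_0$ and $0<\tau\le\tau_0$.*

*(a) If $s(s+d)\le n^2$, or if $n=2$ and $s<2$, then*

$$c\,p^{-n/s}\tau^{-\kappa}\le\operatorname{comp}_s(\tau,p)\le C\,p^{-n/s}\tau^{-\kappa}.$$

*The lower bound holds for every $s<n$.*

*(b) If $s=n=2$ or $s>D$, then*

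$$c\,\tau^{-n/s}\le\operatorname{comp}_s(\tau,p)\le C_p\,\tau^{-n/s}.$$

*The lower bound holds for every $s>0$.*

*Algorithm 1 attains the upper bounds and returns a τ-enclosure. In particular, for all dimensions, all $s\le2$ and fixed $p\le p_0$, the optimal order is $\tau^{-(n^2/s-n+m)}$.*

*Proof.* The upper bounds are Theorems 4.3 and 4.5. For the last assertion, note that $n\ge3$ and $s\le2$ imply $s(s+d)\le2(n+1)\le n^2$, and that $\kappa=1=n/s$ for $s=n=2$. It remains to choose $w$ and $h$ in Lemma 5.1.

*The lower bound in (a).* Let $s<n$. We use a finite version of Whitney's function with an interval of critical values [17]. Choose an integer $J\ge1$ with $64\tau\le2^{-J}<128\tau$.

Start with $[3/4,1]$. In step $j=1,\dots,J$, remove from each current interval an open middle gap of length $\Delta_j=2^{-j}/(8j^2)$. The total length removed is less than $1/8$. Hence $2^J$ intervals of equal length at least $2^{-J}/8\ge8\tau$ remain. Label them by their left-right choices $(\beta_1,\dots,\beta_J)\in\{0,1\}^J$.

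Define $\varphi=\sum_j\beta_j2^{-nj}$ on the interval with label β, and $\varphi=0$ on $[0,3/4]$. The values at the two ends of a gap from step $j$ differ by at most $2^{-nj}$. Join them by an affinely rescaled copy of $\chi|_{[0,1]}$. Then φ is of class $C^\infty$, and on such a gap

$$|\varphi^{(i)}|\le C2^{-nj}\Delta_j^{-i}\le C\Delta_j^{\max\{s,1\}-i},\qquad1\le i\le q+1,$$

because $\max\{s,1\}<n$.

For $s\le1$ this bounds the Lipschitz constant of φ. For $s>1$ it bounds the derivatives up to order $q$, and it bounds the α-Hölder constant of $\varphi^{(q)}$ on each gap. Since $\varphi^{(q)}$ then vanishes outside the gaps, twice that constant is valid on $[0,1]$. In both cases $\|\varphi\|_s\le C$, uniformly in $J$.

Put

$$w(x)=\sum_{i=1}^n2^{n-i}\varphi(x_i).$$

Then $0\le w<1$ and $\|w\|_s\le C_1$ for a suitable $C_1$. The products of the remaining intervals are $2^{nJ}$ cubes in $\Omega^+$ of side at least $8\tau$, on each of which $w$ is constant. We call them plateaus. The $j$-th label of the $i$-th coordinate has weight $2^{-(n(j-1)+i)}$. Therefore each of the numbers $l2^{-nJ}$, $l=0,\dots,2^{nJ}-1$, is the value of $w$ on exactly one plateau.

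Let $h$ be the smallest power of $1/2$ with $ah^s2^{nJ}\ge16p$. Then $h^s\le Cp2^{-nJ}\le Cp\tau^n$. For small $p_0$ this implies $h^s\le2^{-nJ}$ and $h\le\tau$. The intervals

$$\big[\,a(3+l2^{-nJ})-ah^s,\ a(3+l2^{-nJ})\,\big),\qquad l=0,\dots,2^{nJ}-1, \tag{5}$$

are thus disjoint, and their union Γ has measure at least $16p$.

Let ε belong to the $l$-th interval. Consider the cube of side $4\tau$ concentric with the $l$-th plateau. For every point $x$ of this cube, $B(x,2\tau)$ lies in the plateau. Hence every $Z$ whose midpoint lies in the projection of this cube is decisive for ε. There are at least $R=(\tau/h)^d$ such columns, and Lemma 5.1 gives

$$\operatorname{comp}_s(\tau,p)\ge\tau^dh^{-n}/512\ge c\,\tau^d(p\tau^n)^{-n/s}=c\,p^{-n/s}\tau^{-\kappa}.$$

*The lower bound in (b).* Take $w(y,z)=y_1$, and let $h$ be the smallest power of $1/2$ with $h^s\ge3\tau$. For small $\tau_0$ we have $h\le1/4$ and $\tau\le1/12$.

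For $\varepsilon=a(3+t)$ with $t\in[1/2,3/4]$, points with $y_1=t+3\tau$ show that all $R=h^{-d}$ columns are decisive. These levels form a set of measure $a/4$, which exceeds $8p$ for small $p_0$. Lemma 5.1 gives $\operatorname{comp}_s(\tau,p)\ge h^{-n}/512\ge c\tau^{-n/s}$. □

**Remark 5.3.** For $s<n$ the lower bound $c\tau^{-\kappa}$ also holds for methods which never err but may choose the level in $[3a,7a/2]$ themselves. To see this, use the plateaus above and let $h$ be the smallest power of $1/2$ with $h^s\ge2^{-nJ}$. For small τ we have $h\le\tau$, and the intervals (5) cover $[3a,7a/2]$. Whichever level the method returns, it must have hit all columns which are decisive for it, and hence at least $R=(\tau/h)^d$ columns. By the hit count in the proof of Lemma 5.1, this happens within $MR/16$ queries with probability at most $1/4$. Finally, $MR\ge c\tau^{-\kappa}$.

## 6 Generalized Nash equilibrium problems

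Suppose that player ν also has finitely many continuous constraints $g_{\nu,i}(x)\le0$. They may be non-convex and may depend on all decisions. Put $g_\nu=\max_ig_{\nu,i}$. Following the improvement function approach of Schwarze and Stein [14], we replace the regret function by

$$V(x)=\max_\nu\max\Big\{g_\nu(x),\ \max_{y^\nu\in\Omega_\nu}\min\big\{F_\nu(x,y^\nu),\,-g_\nu(y^\nu,x^{-\nu})\big\}\Big\}. \tag{6}$$

Again let $E_\varepsilon=\{V\le\varepsilon\}$ and $E_\varepsilon^<=\{V<\varepsilon\}$. Thus $x\in E_\varepsilon$ means that no constraint is violated by more than ε, and that no player gains more than ε by a deviation with $g_\nu<-\varepsilon$.

Every generalized Nash equilibrium lies in all sets $E_\varepsilon$. Conversely, a point in all these sets is feasible and admits no profitable strictly feasible deviation. It is a generalized Nash equilibrium if each player's strictly feasible deviations are dense in the feasible ones. The next result does not need this density.

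We let a bounding operation also return models of the functions $g_{\nu,i}$, and define $V_{k,X}$ by inserting the models into (6) as in Section 3.1. Queries also evaluate the constraints.

**Corollary 6.1.** *Theorem 3.3 and Theorem 4.3(a),(c) hold for generalized NEPs with the sets defined by (6). If $s(s+d)\le n^2$, both bounds of Theorem 5.2(a) hold for the class of problems with $\|\theta_\nu\|_s\le1$ and $\|g_{\nu,i}\|_s\le1$.*

*Proof.* Maxima and minima do not increase uniform errors, so Lemma 3.1 remains true. The proofs of Theorem 3.3 and Theorem 4.3(a),(c) use no other property of $V$ than this lemma and continuity.

For the lower bound, give each player in the games of Section 5.2 the constraint $-1\le0$. This replaces $V$ by $\min\{V,1\}$, and all levels used there are less than $4a<1$. □

## 7 Illustrative examples

### 7.1 An exceptional level

Let two players control one variable each, and let $\theta_2=0$. Let $\theta_1$ be the piecewise linear function of $x^1$ with values $0,2,1$ at $0,\frac12,1$. Then

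$$E_1=\big([0,\tfrac14]\cup\{1\}\big)\times[0,1],\qquad E_1^<=[0,\tfrac14)\times[0,1].$$

The Hausdorff distance of these sets is $3/4$, so the assumption of [8] fails at $\varepsilon=1$. At this level Algorithm 1 terminates for $\tau>3/4$, and no enclosure exists for $\tau<3/4$. At every other level it terminates for all τ. Hence no method can avoid exceptional levels altogether.

### 7.2 Exponents in small dimensions

Table 1 lists exponents of $1/\tau$ for fixed $p$. The first two columns of exponents are optimal by Theorem 5.2. The last two are the upper bounds of Theorem 4.5 for smooth games. After scaling, these apply to the polynomial test problems in [8].

| Variables per player | Class $\mathcal G_1$ | Class $\mathcal G_2$ | Smooth game, bounds of order 1 | Smooth game, bounds of order 2 |
|---|---|---|---|---|
| (1, 1) | 3 | 1 | 2 | 1 |
| (1, 1, 1) | 7 | 5/2 | 3 | 3/2 |
| (2, 1) | 8 | 7/2 | 3 | 3/2 |
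| (2, 2) | 14 | 6 | 4 | 2 |

Table 1: Exponents in the number of bounding operations.

## 8 Conclusions

We gave a branch-and-bound method which, with convergent bounds, computes a τ-enclosure of the ε-Nash equilibria of any continuous box-constrained game at all but finitely many levels. Outside a set of levels of small measure, its number of evaluations has the optimal worst-case order if $s\le2$, if $s(s+d)\le n^2$, or if $s>D$.

Two issues remain. First, for $2<s\le D$ with $s(s+d)>n^2$ our bounds do not match. The upper exponent there is $n^2/(s+d)$, while the lower exponent is κ for $s<n$ and $n/s$ otherwise. Second, we counted bounding operations only, and not the arithmetic needed to minimize the models and maintain the lists. An efficient implementation and a numerical study are left for future work.
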